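# Cross-Learning with Graphical Feedback Beyond Identically Distributed Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder in a repeated auction can evaluate each observed outcome under every private value. Huang and Huang showed that such cross-learning, on a strongly observable feedback graph with independence number $\alpha$, gives regret $\widetilde O(\sqrt{\alpha T})$ against adversarial losses, provided the contexts are i.i.d. For arbitrary sequences of $M$ contexts the optimal rate is $\widetilde\Theta(\sqrt{\alpha MT})$. We ask what lies between these cases, and whether the learner must know which case it faces.

Let the context of round $t$ have an unknown law $\nu_t$, and suppose the matrix $(\nu_t(c))$ can be cut into $k$ contiguous blocks of rank one. We give a single algorithm, told nothing about the blocks or their number, with regret $\widetilde O(\sqrt{\alpha kT})$. If the blocks have rank one only up to a factor $e^{\varepsilon}$, the regret grows by $\widetilde O(\varepsilon T)$. Both terms are optimal up to logarithms. When the laws are known, the rank of the matrix can replace $k$. When they are unknown, rank two already allows regret $\Omega(\sqrt{MT})$. We also show that the guarantee is impossible against an adaptive adversary.

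## 1 Introduction

After a first-price auction, a bidder learns how certain other bids would have fared. It can also compute what those bids would have earned had its value been different. The first kind of information is described by a feedback graph on the bids. The second is cross-learning between contexts, which here are the values (Balseiro et al., 2019; Han et al., 2020).

Huang and Huang (2025a) showed that the two can be exploited together. With $K$ arms, $M$ contexts and oblivious adversarial losses, they obtain regret $\widetilde O(\sqrt{\alpha T})$ on every strongly observable graph. A separate learner for each context would pay $\widetilde O(\sqrt{\alpha MT})$.

This saving assumes that every context is drawn from one distribution, whatever the losses are. In an auction, high values may coincide with strong competition, and the mix of values may change during a campaign. The counterfactual payoffs are then still correct. However, the auctions seen under one value no longer represent those faced under another, and pooling them can favor the wrong bid. Separate learners are immune to this failure. So we ask:

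> *Can a learner use cross-learning to the extent that the context process allows, without being told what that extent is?*

Write the context laws as a $T\times M$ matrix with entries $\nu_t(c)$. Independent contexts are identically distributed exactly when this matrix has rank one. Call the product of an interval of rounds and an interval of contexts a *box*. We measure the departure from the i.i.d. model by the number of rank-one boxes needed to partition the matrix.

**Theorem 1 (Informal).** *For every strongly observable graph, one algorithm has regret $\widetilde O(\sqrt{\alpha kT}+\varepsilon T)$ whenever the context matrix can be partitioned into $k$ boxes that have rank one up to a factor $e^\varepsilon$. It knows neither the matrix, nor the partition, nor $k$, nor $\varepsilon$.*

The notation $\widetilde O$ suppresses polylogarithmic factors in $M,K,T$. The algorithm achieves all of the following at once.

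| Context laws | Regret, up to logarithms |
|---|---|
| Identical | $\sqrt{\alpha T}$ |
| Arbitrary, including deterministic contexts | $\sqrt{\alpha MT}$ |
| Proportional to a fixed vector outside $m$ unknown contexts | $\sqrt{\alpha(m+1)T}$ |
| Changing at $s$ unknown times | $\sqrt{\alpha(s+1)T}$ |
| $\nu_t(c)=\psi_c\,e^{\varphi_t(c/M)}$ with every $\varphi_t$ $L$-Lipschitz | $\sqrt{\alpha T}+(\alpha L)^{1/3}T^{2/3}$ |

The first four rows use at most $1$, $M$, $2m+1$ and $s+1$ boxes. The last row models values that are smoothly correlated with an adversarial competing bid. It follows by cutting the contexts into $k$ intervals, taking $\varepsilon=L/k$, and optimizing $k$. To our knowledge, no earlier algorithm achieves even the first two rows together.

**Contributions.** First, we prove Theorem 1 and show that both of its terms are necessary. Second, we show that known context laws permit regret $\widetilde O(\sqrt{\alpha\,\mathrm{rank}(\nu)\,T})$ and that unknown laws do not. Thus ignorance of the context distribution, which costs only logarithms in the i.i.d. model, is expensive already at rank two. Third, we show that Theorem 1 requires an oblivious adversary.

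### 1.1 Technical Overview

**Learning inside one box.** We need a cross-learner that works when it is played with a small, adaptively chosen probability. Ours keeps each observation for a random number of rounds and feeds it to exponential weights in each of them. Later contexts decide when it is discarded. Its expected lifetime is approximately its inverse observation probability, so that probability is never estimated.

**Testing many boxes cheaply.** An *auditor* compares the learner of one box with an incumbent recommendation, using only losses in the realized contexts. At rate $\lambda$ it costs $\widetilde O(\alpha\lambda)$ per round and detects an advantage of about $1/\lambda$. No fixed rate suits every $k$, so each box draws its rate from a heavy-tailed distribution. Confirmed gains then pay for raising all rates. The advantages that escape detection have Euclidean norm $\widetilde O(\sqrt{\alpha T})$, so any $k$ of them sum to $\widetilde O(\sqrt{\alpha kT})$.

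**Overlapping boxes.** Candidate boxes of different shapes cross one another. The usual way to combine them is a sleeping-experts algorithm. It would select a box with a probability that depends on the context, which distorts the context law seen by that box's learner.

We instead use a chain of stages, each trained on its own random sample of rounds. Every stage removes an inverse-polylogarithmic fraction of its predecessor's regret. The sample sizes grow geometrically, so the poor early stages are rarely played.

### 1.2 Related Work

**Bandits with feedback graphs.** The model is due to Mannor and Shamir (2011), and its minimax rates to Alon et al. (2015, 2017). We use implicit exploration (Kocák et al., 2014). On arms without self-loops we estimate one minus the loss, a device used by Zimmert and Lattimore (2019). Our random lifetimes adapt the geometric resampling of Neu and Bartók (2013).

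**Cross-learning.** Balseiro et al. (2019) treat known i.i.d. context laws and show that cross-learning does not help when both losses and contexts are adversarial. Schneider and Zimmert (2023) handle an unknown law. Huang and Huang add graphs (2025a) and high-probability bounds (2025b). Han et al. (2020) and Wen et al. (2024) allow adversarial contexts with stochastic losses, where pooling remains unbiased.

**Adaptation and model selection.** General methods for combining bandit algorithms (Agarwal et al., 2017; Marinov and Zimmert, 2021) give bounds linear in $k$ when tuned for $k=1$. Marinov and Zimmert show that such a loss is unavoidable in general. Our bonus for rarely played learners comes from this line of work.

Random tests at many scales appear in Auer et al. (2019) and Wei and Luo (2021). Qian and Wei (2026) use negative regret to pay for exploration against an oblivious adversary. The closest technique is that of Zhang (2026), who adapts to an unknown number of switches in adversarial bandits by raising the learning rate when local improvements are found. Our rule for raising audit rates is a variant of that mechanism, and our theorem with $M=1$ recovers that switching bound up to logarithms. The chain of stages borrows the idea of online boosting (Beygelzimer et al., 2015).

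## 2 Problem Setup and Preliminaries

There are $K\ge2$ arms, $T\ge2$ rounds and a known directed graph $G$ on $[K]$ with independence number $\alpha$. Playing $a$ reveals the arms in $N_{\rm out}(a)$, and $N_{\rm in}(a)$ is the set of arms that reveal $a$. Let $S$ be the set of arms with self-loops, $\bar S$ its complement, and $\chi$ the indicator vector of $\bar S$. We assume strong observability: $N_{\rm in}(a)=[K]\setminus\{a\}$ for every $a\in\bar S$.

Before play, an adversary fixes losses $\ell_{t,c}\in[0,1]^K$ and distributions $\nu_1,\dots,\nu_T$ on $[M]$. In round $t$ the learner sees an independent context $c_t\sim\nu_t$ and plays $A_t$. It observes $\ell_{t,c}(a)$ for all $c$ and all $a\in N_{\rm out}(A_t)$. Abbreviate $\ell_t(a)=\ell_{t,c_t}(a)$. The regret against $\pi:[M]\to[K]$ is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(\pi_{c_t})\big).$$
We also regard $\pi_c$ as a vertex of the simplex. Random instances, including contexts correlated with the losses, are covered by conditioning.

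A box $B=I\times C$ is **$\varepsilon$-flat** if there are $\phi_t,\psi_c\ge0$ with
$$\phi_t\psi_c\le\nu_t(c)\le e^\varepsilon\phi_t\psi_c\qquad\text{for all }(t,c)\in B.$$
Sub-boxes inherit this property. Given $(t,c_t)\in B$, the law of $c_t$ is within a factor $e^{\pm\varepsilon}$ of the fixed distribution $\psi/\psi(C)$. Write $\nu(B)=\sum_{(t,c)\in B}\nu_t(c)$.

We use two standard facts. By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. Also, if $p_t\propto\exp(-\eta\sum_{s<t}y_s)$ and $\|y_t\|_\infty\le1/(2\eta)$, then for every arm $a$ and every $n$,
$$\sum_{t\le n}\big(\langle p_t,y_t\rangle-y_t(a)\big)\le\frac{\ln K}\eta+\eta\sum_{t\le n}\mathrm{Var}_{p_t}(y_t).\tag{1}$$

The next lemma is a form of the graph inequality of Alon et al. (2015). It is proved in Appendix A.

**Lemma 2 (Graph sum).** *Let $\mu$ be a distribution on contexts, let $p_c$ be distributions on arms, and put $\bar p=\mathbb E_{c\sim\mu}p_c$. Let $\ell_c\in[0,1]^K$, let $\pi$ be a policy, and let $v$ be either of the vectors*
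$$v(a)=\mathbb E_{\mu}\big[p_c(a)(1-p_c(a))\big],\qquad v(a)=\mathbb E_{\mu}\Big[\big((p_c(a)-\pi_c(a))(\ell_c(a)-\chi(a))\big)_+\Big].$$
*Then for $\gamma\in(0,1]$,*
$$\sum_a\frac{v(a)}{\bar p(N_{\rm in}(a))+\gamma}\le\Gamma_\gamma:=4\alpha\log_2(1/\gamma)+9\alpha.$$

## 3 Algorithm

### 3.1 Warm-up: known context distributions

**Proposition 3.** *If the matrix $\nu$ is known and has rank $r$, then regret $\widetilde O(\sqrt{\alpha rT})$ is achievable.*

*Proof.* Let $\psi_c=\max_t\nu_t(c)$, and ignore contexts with $\psi_c=0$. Choose $r$ rows spanning the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, as in the barycentric spanners of Awerbuch and Kleinberg (2008). So $\psi$ is at most the sum of these rows, and $\sum_c\psi_c\le r$.

Play $A_t\sim p_{t,c_t}$, where
$$p_{t,c}\propto\exp\Big(-\frac\gamma2\sum_{s<t}\frac{\nu_s(c)}{\psi_c}\hat\ell_{s,c}\Big),\qquad \hat\ell_{t,c}(a)=\chi(a)+m_t(a)\big(\ell_{t,c}(a)-\chi(a)\big)\mathbf 1\{A_t\in N_{\rm in}(a)\},$$
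and $1/m_t(a)=\mathbb E_{c\sim\nu_t}p_{t,c}(N_{\rm in}(a))+\gamma$.

Apply (1) in each context, multiply by $\psi_c$, and sum. We have $\mathrm{Var}_p(y)\le2\sum_ap(a)(1-p(a))y(a)^2$. Given the past, $\mathbb E\,\hat\ell_{t,c}(a)^2\le1+m_t(a)\le3m_t(a)$. By Lemma 2, the variance terms contribute at most $3\gamma\Gamma_\gamma T$.

The bias is $\ell_{t,c}(a)-\mathbb E\hat\ell_{t,c}(a)=\gamma m_t(a)(\ell_{t,c}(a)-\chi(a))$. By the second case of Lemma 2, it contributes at most $\gamma\Gamma_\gamma T$. The regret is therefore at most $2r\ln K/\gamma+4\gamma\Gamma_\gamma T$. Take $\gamma=\sqrt{r/(\alpha T)}$. ∎

### 3.2 From known to unknown

The warm-up uses $\nu$ for the importance weights $m_t(a)$ and for the factors $\nu_t(c)/\psi_c$, which say how much round $t$ matters to context $c$. Theorem 7(b) shows that its guarantee cannot survive without this knowledge.

Within a rank-one box the second kind of factor is unnecessary. It remains to replace the importance weights and to compete with the best partition into boxes.

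### 3.3 Algorithm statement

Set
$$\iota=10\ln(KT),\qquad H=21\iota^2,\qquad J=\lceil\log_2T\rceil,\qquad V=32\Lambda J.$$
Here $\Lambda$ is the least power of two that is at least $4C_0\alpha\iota$, and $C_0\ge4$ is the absolute constant of Lemma 4. We assume $T\ge V$, since otherwise every algorithm has regret at most $\sqrt{VT}=\widetilde O(\sqrt{\alpha T})$.

The algorithm has four layers. In the first two, $t$ counts the component's own steps.

**The local learner with rate $\gamma$.** Put $\eta=\gamma/(12H\iota)$ and $f_{t,c}=\ell_{t,c}-\chi$. The learner keeps a set of *records* $(s,a)$, initially empty. At step $t$ it receives a probability $z_t\in(0,1/2]$ and a context $c_t$.

1. Set $p_{t,c}\propto\exp(-\eta\sum_{s<t}y_{s,c})$ and propose $a_t\sim p_{t,c_t}$. The proposal is played if an independent coin $\xi_t\sim\mathrm{Ber}(z_t)$ equals $1$.
2. Delete each existing record $(s,a)$ with probability $z_s\,p_{s,c_t}(N_{\rm in}(a))+\gamma$, using fresh coins.
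3. If $\xi_t=1$, add $(t,a)$ for every $a\in N_{\rm out}(a_t)$. Let $\mathcal R_t$ be the set of records now held.
4. Set $y_{t,c}(a)=\chi(a)+\sum_{s:(s,a)\in\mathcal R_t}f_{s,c}(a)$ for all $c$ and $a$.

**The auditor with rate $\lambda\in[1/T,1/\Lambda]$.** It runs a local learner with $\gamma=\lambda$, starting from $z_1=\Lambda\lambda^2$. At step $t$ it receives a context and an *incumbent* arm $b_t$.

1. Output $b'_t=a_t$ if $\xi_t=1$, and $b'_t=b_t$ otherwise.
2. If $a_t=b_t$, set $g_t=0$. Otherwise set $g_t=z_t(\hat\ell_t(b_t)-\hat\ell_t(a_t))$, where
$$\hat\ell_t(a)=\ell_t(a)\,\mathbf 1\{b'_t\in N_{\rm in}(a)\}\big/\Pr\nolimits_{\xi_t}\big(b'_t\in N_{\rm in}(a)\big).$$
3. Set $z'_t=z_t+\lambda g_t\mathbf 1\{z_t\ge2\lambda\}+\Lambda\lambda^2$.
4. If $z'_t>1/2$, earn a *credit* of $1/\lambda$ and set $z_{t+1}=z'_t-1/4$. Otherwise set $z_{t+1}=z'_t$.

**The patcher for one grid.** A *grid* is the partition of $[T]\times[M]$ into dyadic boxes of one shape, truncated at the boundary. There are $D=(1+\lceil\log_2T\rceil)(1+\lceil\log_2M\rceil)$ grids.

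A patcher works in phases $e=0,1,\dots$ with base rates $\omega_e=2^e\omega_0$. Here $\omega_0$ is the power of two in $[1/\sqrt{VT},2/\sqrt{VT})$. In phase $e$, every box $B$ of the grid gets a fresh auditor with an independent random rate $\lambda_B$. For powers of two $\lambda$ with $\omega_e<\lambda\le1/\Lambda$,
$$\Pr(\lambda_B=\lambda)=\frac{\omega_e}{2\lambda},\tag{2}$$
and the remaining probability goes to $\omega_e$.

The patcher passes its incumbent to the auditor whose box contains $(t,c_t)$ and returns that auditor's output. The phase ends once its total credit reaches $\omega_eVT$.

**The full algorithm.** Let $q=1-1/(8D)$ and $P=\lceil8D\ln T\rceil$. Let $\theta_1,\dots,\theta_P$ be probabilities with $\theta_j\propto q^{-j}$. Maintain a patcher $(j,i)$ for each stage $j\le P$ and grid $i\le D$. In round $t$:

1. Observe $c_t$, and let $b_t^0$ be arm $1$.
2. For $j=1,\dots,P$, give the incumbent $b_t^{j-1}$ to every patcher $(j,i)$ and obtain its output $b_t^{j,i}$. Let $b_t^j$ be one of these $D$ outputs, chosen uniformly.
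3. Independently draw an *owner* $(j,i)$ with probability $\theta_j/D$, and play $b_t^{j,i}$.
4. Give the feedback to the owner, which completes its step. Every other patcher discards the round and keeps its state.

## 4 Analysis

**Theorem 1 (Formal).** *Let $\mathcal P$ be any partition of $[T]\times[M]$ into $k$ boxes, where each $B\in\mathcal P$ is $\varepsilon_B$-flat. For every policy $\pi$, the algorithm of Section 3.3 satisfies*
$$\mathrm{Reg}_T(\pi)=\widetilde O\Big(\sqrt{\alpha kT}+\sum_{B\in\mathcal P}\varepsilon_B\,\nu(B)\Big).$$
*The same bound holds against a comparator that uses a different policy $\pi^B$ on each box.*

We state one lemma for each component and then prove the theorem. The lemmas are proved in Appendices B–D.

**Lemma 4 (Local learner).** *Fix $\gamma\in[1/T,1/2]$, a policy $\pi$ and a distribution $\mu$. Suppose that the losses, the probability $z_t$ and the law of $c_t$ are chosen before step $t$, possibly depending on the past. Suppose this law is always within a factor $e^{\pm\varepsilon}$ of $\mu$. Then with probability at least $1-(2KT+7)e^{-\iota}$, for all $n\le T$,*
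$$\sum_{t\le n}\big(\ell_t(a_t)-\ell_t(\pi_{c_t})\big)\le C_0\Big(\frac{\iota^4}\gamma+\alpha\iota\gamma\sum_{t\le n}\frac1{z_t}+\iota^2\varepsilon n\Big).$$

**The benchmark.** Split each box of $\mathcal P$ into at most $4D$ dyadic boxes, which inherit $\varepsilon_B$ and $\pi^B$. Assign each piece to one grid containing it, and let $\mathcal Q_i$ be the pieces assigned to grid $i$. When $(t,c_t)\in B$, define
$$\ell^*_t=\ell_t(\pi^B_{c_t})+C_0\iota^2\varepsilon_B.$$
Put $h=(C_0+2)\iota^4$.

**Lemma 5 (Auditor).** *Let $W(n)$ be the credit earned in the first $n$ steps of an auditor with rate $\lambda$.*

*(a) On any box, $W(n)\le8n$. For every stopping time $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}\big(\ell_t(b'_t)-\ell_t(b_t)\big)\le\mathbb E\big[2\Lambda\lambda\tau-W(\tau)/4\big].$$

*(b) On a box of $\mathcal Q_i$, with probability at least $1-T^{-2}$, for all $n$,*
$$\sum_{t\le n}\big(\ell_t(b_t)-\ell_t^*\big)\le h/\lambda+W(n).$$

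Part (a) says that credit reflects a real gain, even on a box that is not flat. Part (b) says that on a flat box, a poor incumbent must produce credit.

**Lemma 6 (Patcher).** *Let $O$ be the set of rounds owned by patcher $(j,i)$. Then*
$$\mathbb E\sum_{t\in O}\big(\ell_t(b_t^{j,i})-\ell_t(b_t^{j-1})\big)\le-\frac18\,\mathbb E\!\!\sum_{t\in O:\ (t,c_t)\in\bigcup\mathcal Q_i}\!\!\big(\ell_t(b^{j-1}_t)-\ell^*_t\big)+2Jh\sqrt{V(|\mathcal Q_i|+1)T}.$$

**Proof of Theorem 1.** Let
$$R_j=\mathbb E\sum_{t=1}^T\big(\ell_t(b_t^j)-\ell_t^*\big),\qquad E=2Jh\sqrt{V(4Dk+1)T}.$$
The owner of a round is independent of that round's context and outputs. So each expectation in Lemma 6 is $\theta_j/D$ times the corresponding expectation over all rounds.

Sum the lemma over $i$. The families $\mathcal Q_i$ together partition $[T]\times[M]$, and $b_t^j$ is a uniform choice among the $b_t^{j,i}$. Hence
$$\theta_j(R_j-R_{j-1})\le-\frac{\theta_j}{8D}R_{j-1}+DE.$$
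With $\theta_0=q\theta_1$, this reads $\theta_jR_j\le\theta_{j-1}R_{j-1}+DE$. Since $\theta_0R_0\le q^PT\le1$, we get $\theta_jR_j\le1+PDE$ for all $j$. Therefore
$$\mathbb E\sum_t\big(\ell_t(A_t)-\ell_t^*\big)=\sum_{j=1}^P\theta_jR_j\le P(1+PDE)=\widetilde O(\sqrt{\alpha kT}).$$
Replacing $\ell_t^*$ by the comparator's loss adds $C_0\iota^2\sum_B\varepsilon_B\nu(B)$. ∎

## 5 Lower Bounds

**Theorem 7.** *Fix a strongly observable graph and any learner.*

*(a) Let $k\le M$ and $T\ge C_1k\alpha^3$, where $C_1$ is an absolute constant. Some instance partitioned into $k$ $0$-flat boxes forces regret $\Omega(\sqrt{\alpha kT})$, even if $\nu$ is known.*

*(b) Let $M$ be even, $\varepsilon\in(0,1]$, and $\nu$ unknown. Some instance whose context matrix has rank at most two and is a single $\varepsilon$-flat box forces regret at least $\frac1{16}\min\{\varepsilon T,\sqrt{MT}\}$. This holds even with full information.*

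*(c) Suppose some arm does not reveal some other arm. Suppose also that the learner has regret at most $R$ on all oblivious instances with i.i.d. uniform contexts. Then an adversary that chooses the losses and $\nu_t$ after seeing the past actions can force regret $\Omega(\min\{T,MT/R\})$.*

The proof is in Appendix E. For $M\ge T\ge C_1k\alpha^3$, parts (a) and (b) show that the minimax regret over instances with at most $k$ boxes, each $\varepsilon$-flat, is $\widetilde\Theta(\sqrt{\alpha kT}+\varepsilon T)$. Part (a) also matches Proposition 3.

To illustrate (c), fix the graph and take $M=\sqrt T$. A learner that is near-optimal for i.i.d. contexts can be forced to regret $\widetilde\Omega(T)$ by an adaptive adversary. Against an oblivious one, Theorem 1 guarantees $\widetilde O(T^{3/4})$.

## 6 Conclusion

Against an oblivious adversary, a learner need not decide in advance whether pooling across contexts is justified. Up to logarithmic factors, one algorithm attains the minimax rate for every number of rank-one boxes, on every strongly observable graph. We have not optimized these factors, and they are large. A characterization of the optimal regret for each individual known matrix $\nu$ remains open, as does the weakly observable case.

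## Appendix A. Graph Structure: Proof of Lemma 2

Both choices of $v$ satisfy
$$v\le\bar p\ \text{ on }S,\qquad v\le1-\bar p\ \text{ on }\bar S,\qquad v(\bar S)\le1.$$
For the second choice, note that $\ell_c-\chi\le0$ on $\bar S$. The positive part is therefore at most $\pi_c(a)(1-p_c(a))$ there.

**Arms without self-loops.** Here $\bar p(N_{\rm in}(a))=1-\bar p(a)$. At most one arm has $\bar p(a)>1/2$, and it contributes at most $1$. The others contribute at most $2$ in total.

**Arms with self-loops.** We claim that $U_\beta=\{a\in S:\bar p(N_{\rm in}(a))\le\beta\}$ has mass at most $2\alpha\beta$. For any $U\subseteq U_\beta$ of positive mass,
$$\sum_{a\in U}\bar p(a)\,\bar p(N_{\rm out}(a)\cap U)=\sum_{a\in U}\bar p(a)\,\bar p(N_{\rm in}(a)\cap U)\le\beta\,\bar p(U).$$
So some $a\in U$ has out-neighbors of mass at most $\beta$ in $U$. Remove $a$ and all its neighbors, which have mass at most $2\beta$, and repeat. The chosen arms are independent, which proves the claim.

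The arms of $U_\gamma$ thus contribute at most $2\alpha$. Each set $U_{2^i\gamma}\setminus U_{2^{i-1}\gamma}$ with $1\le i\le\lceil\log_2(1/\gamma)\rceil$ contributes at most $4\alpha$. Adding all contributions gives at most $\Gamma_\gamma$. ∎

## Appendix B. The Local Learner: Proof of Lemma 4

Assume $\varepsilon\le1$, since the bound is otherwise trivial. Write $\mathbb E_t$ for expectation given everything fixed before $c_t$ is drawn. Define
$$\bar p_t=\mathbb E_{c\sim\mu}p_{t,c},\qquad\bar\pi=\mathbb E_{c\sim\mu}\pi_c,\qquad w_t(a)=z_t\bar p_t(N_{\rm in}(a)),\qquad m_t(a)=\frac1{w_t(a)+\gamma}.$$
Up to factors $e^{\pm\varepsilon}$, step $t$ creates the record $(t,a)$ with conditional probability $w_t(a)$. Up to the same factors, it deletes an existing record $(s,a)$ with conditional probability $w_s(a)+\gamma$. We never assume that these events are independent of each other.

### B.1 The good event

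A record $(s,a)$ survives more than $3\iota m_s(a)$ steps with probability at most $e^{-\iota}$.

Now fix $t$ and $a$. Count the steps $s\le t$ at which $(s,a)$ is created and $(t-s)w_s(a)\le3\iota$. The conditional probabilities of these events sum to at most $1+3e\iota(1+\ln T)\le1+9\iota^2$. An indicator $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence the count exceeds $2(1+9\iota^2)+\iota\le H$ with probability at most $e^{-\iota}$.

By a union bound, with probability at least $1-2KTe^{-\iota}$ the following hold for all $t$:

- Every $(s,a)\in\mathcal R_t$ satisfies $t-s\le3\iota m_s(a)$.
- Each arm has at most $H$ records in $\mathcal R_t$, so $\|y_{t,c}\|_\infty\le H$.

Call this the good event. On it, the log-odds of $p_{t,c}(a)$ move by at most $2\eta H$ per step. During the life of $(s,a)$ they move by at most $6\eta H\iota m_s(a)=\gamma m_s(a)/2\le1/2$.

The logistic function and its derivative both have 1-Lipschitz logarithms. So for $(s,a)\in\mathcal R_t$,
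$$p_{s,c}(a)\le2p_{t,c}(a),\qquad|p_{t,c}(a)-p_{s,c}(a)|\le\gamma m_s(a)\,p_{s,c}(a)(1-p_{s,c}(a)).\tag{3}$$

### B.2 Lifetimes act as importance weights

**Lemma 8.** *Let $F_t(a)$ be predictable with $0\le F_t\le\bar p_t+\bar\pi$. Put $Y_t=\sum_{(s,a)\in\mathcal R_t}F_s(a)$ and $\mathrm{err}_n=54H\iota/\gamma+16H\varepsilon n$. Outside an event of probability $2e^{-\iota}$, the good event implies that for all $n$,*
$$\sum_{t\le n}\sum_aF_t(a)\big(1-2\gamma m_t(a)\big)-\mathrm{err}_n\ \le\ \sum_{t\le n}Y_t\ \le\ \sum_{t\le n}\sum_aF_t(a)+\mathrm{err}_n.$$

*Proof.* On the good event, (3) gives $Y_t\le H\sum_a(2\bar p_t(a)+\bar\pi(a))=3H$. Stop the process before the first step $t$ with $Y_{t-1}>3H$. Until then, $\sum_aF_t(a)+Y_{t-1}\le4H$.

Fix $\sigma\in\{-1,1\}$ and define
$$u_s(a)=\frac1{w_s(a)+\gamma-\sigma\gamma/2},\qquad\Psi_t=\sum_{(s,a)\in\mathcal R_t}F_s(a)u_s(a),\qquad U_t=\Psi_{t-1}+\sum_aF_t(a)u_t(a),$$
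$$\zeta_t=\sigma\Big(\Psi_t-\Psi_{t-1}+Y_{t-1}-\sum_aF_t(a)\big(1-(1-\sigma)\gamma u_t(a)\big)\Big).$$
Suppressing indices, we have $u\le2/\gamma$ and
$$(w+\gamma)u=1+\frac{\sigma\gamma u}2\le2,\qquad wu=1-(1-\sigma)\gamma u-\frac{\sigma\gamma u}2.$$

The increment $\Psi_t-\Psi_{t-1}$ is the sum of $Fu$ over created records minus its sum over deleted records. If $\varepsilon=0$, the two identities give $\mathbb E_t\zeta_t=-\gamma U_t/2$. In general each probability has relative error at most $2\varepsilon$, so
$$\mathbb E_t\zeta_t\le-\gamma U_t/2+16H\varepsilon.$$

Next, $|\Psi_t-\Psi_{t-1}|\le8H/\gamma$. Each creation or deletion has probability at most $e(w+\gamma)\le2e/u$. Cauchy–Schwarz with weights $F$ therefore gives
$$\mathbb E_t(\Psi_t-\Psi_{t-1})^2\le4H\cdot2e\,U_t\le24HU_t.$$

Take $\beta=\gamma/(48H)$. The variable $\zeta_t$ differs from $\sigma(\Psi_t-\Psi_{t-1})$ by a predictable term. Using $e^x\le1+x+x^2$ for $|x|\le1$,
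$$\ln\mathbb E_te^{\beta\zeta_t}\le\beta\,\mathbb E_t\zeta_t+24\beta^2HU_t\le16\beta H\varepsilon.$$
By Ville's inequality, except with probability $e^{-\iota}$, we have $\sum_{t\le n}\zeta_t\le48H\iota/\gamma+16H\varepsilon n$ for all $n$ before stopping.

Finally,
$$\sum_{t\le n}(\Psi_t-\Psi_{t-1}+Y_{t-1})=\sum_{t\le n}Y_t+\Psi_n-Y_n,$$
and $|\Psi_n-Y_n|\le6H/\gamma$ on the good event. The choice $\sigma=1$ gives the upper bound. The choice $\sigma=-1$ gives the lower bound, because then $u\le m$. ∎

### B.3 Assembly

Let $d_{t,c}=p_{t,c}-\pi_c$. Apply Lemma 8 to the three weights
$$F_t^\pm(a)=\mathbb E_\mu\big[(d_{t,c}(a)f_{t,c}(a))_\pm\big],\qquad F_t^\circ(a)=\gamma m_t(a)\,\mathbb E_\mu\big[p_{t,c}(a)(1-p_{t,c}(a))\big].$$
Let $Y^\pm_t$ and $Y^\circ_t$ be the corresponding sums over records. The vector $\chi$ cancels in $\ell_{t,c}-y_{t,c}$. For each record $(s,a)$, use (3) to replace $d_{t,c}(a)$ by $d_{s,c}(a)$. This gives
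$$\mathbb E_\mu\langle d_{t,c},\ell_{t,c}-y_{t,c}\rangle\le\sum_a\big(F_t^+(a)-F_t^-(a)\big)-Y_t^++Y_t^-+Y_t^\circ.$$

Sum over $t\le n$. Note that $m_t(a)\le z_t^{-1}(\bar p_t(N_{\rm in}(a))+\gamma)^{-1}$. By Lemmas 8 and 2, the sum is at most
$$\sum_{t\le n}\sum_a\big(2\gamma m_t(a)F_t^+(a)+F_t^\circ(a)\big)+3\,\mathrm{err}_n\le3\gamma\Gamma_\gamma\sum_{t\le n}\frac1{z_t}+3\,\mathrm{err}_n.$$

By (1), every context satisfies
$$\sum_{t\le n}\langle d_{t,c},y_{t,c}\rangle\le\frac{\ln K}\eta+\eta H^2n=O(\iota^4/\gamma+\iota\gamma n).$$

Lastly, $\ell_t(a_t)-\ell_t(\pi_{c_t})\in[-1,1]$ has conditional mean at most $\mathbb E_\mu\langle d_{t,c},\ell_{t,c}\rangle+2\varepsilon$. By Hoeffding's lemma and Ville's inequality, its cumulative deviation from that mean is at most $\iota/\gamma+\gamma n/2$ for all $n$, except with probability $e^{-\iota}$.

Add these three bounds, using $\Gamma_\gamma=O(\alpha\iota)$ and $n\le\sum_{t\le n}1/z_t$. The failure probabilities sum to $(2KT+7)e^{-\iota}$. ∎

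## Appendix C. The Auditor: Proof of Lemma 5

Condition on everything before the coin $\xi_t$, including $c_t,a_t,b_t$. Put $\Delta_t=\ell_t(b_t)-\ell_t(a_t)$.

If $a_t\ne b_t$, strong observability implies that each of the two arms is revealed by at least one of them. When $z_t\le1/2$, each is therefore observed with probability at least $z_t$. Thus, also when $a_t=b_t$,
$$|g_t|\le1,\qquad\mathbb Eg_t=z_t\Delta_t=\mathbb E\big[\ell_t(b_t)-\ell_t(b'_t)\big],\qquad\mathbb Eg_t^2\le2z_t.$$
Since $\lambda\le1/\Lambda\le1/16$, induction gives $\Lambda\lambda^2\le z_t\le1/2$ at every step.

**Part (a).** Telescoping the update and using $z_{n+1}\ge z_1$,
$$\frac{W(n)}4\le\sum_{t\le n}g_t\mathbf 1\{z_t\ge2\lambda\}+\Lambda\lambda n.$$
The right side is at most $2n$, so $W(n)\le8n$. A step with $z_t<2\lambda$ has expected excess loss at most $2\lambda$. Taking expectations at $\tau$, the total excess loss is at most $\mathbb E[(\Lambda+2)\lambda\tau-W(\tau)/4]$.

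**Part (b).** Put
$$x_t=\lambda g_t\mathbf 1\{z_t\ge2\lambda\}/z_t\in[-\tfrac12,\tfrac12],\qquad\beta_t=\Lambda\lambda^2/z_t\in(0,1].$$
Then
$$z'_t/z_t=1+x_t+\beta_t\ge(1+x_t)(1+2\beta_t/3)\ge(1+x_t)e^{\beta_t/2}.$$

We claim that $\mathbb E(1+x_t)^{-1}\le\exp(-\lambda\Delta_t+4\lambda^2/z_t)$. For $z_t\ge2\lambda$ this follows from $(1+x)^{-1}\le1-x+2x^2$. For $z_t<2\lambda$, the left side is $1$ and the exponent is positive. Since $\Lambda\ge16$,
$$\mathbb E[z_t/z'_t]\le\exp(-\lambda\Delta_t-\beta_t/4).$$

So $\prod_{t\le n}(z_t/z'_t)e^{\lambda\Delta_t+\beta_t/4}$ is a supermartingale. Each of the $\lambda W(n)$ credits divides $z$ by at most $2$. Hence $\prod_{t\le n}z'_t/z_t\le2^{\lambda W(n)}/z_1$, where $1/z_1\le T^2\le e^\iota$. By Ville's inequality, except with probability $e^{-\iota}$,
$$\sum_{t\le n}\Delta_t\le\frac{2\iota}\lambda+W(n)-\frac{\Lambda\lambda}4\sum_{t\le n}\frac1{z_t}\qquad\text{for all }n.\tag{4}$$

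It remains to apply Lemma 4. In each round, first reveal the owner and whether $(t,c_t)$ lies in the auditor's box $B$. This determines whether the auditor takes a step, and with which losses. Given a step, the context law is within $e^{\pm\varepsilon_B}$ of a fixed distribution. The probability $z_t$ was fixed by earlier steps. Lemma 4 therefore applies, after padding with dummy steps.

Add its bound to (4). The terms in $\sum1/z_t$ have nonpositive total because $\Lambda\ge4C_0\alpha\iota$. The term in $\varepsilon_B$ is absorbed by the definition of $\ell^*_t$. The failure probability is at most $(2KT+8)e^{-\iota}\le T^{-2}$. ∎

## Appendix D. The Patcher: Proof of Lemma 6

Write $b_t=b_t^{j-1}$ and $\mathcal Q=\mathcal Q_i$. We may assume $|\mathcal Q|\le T$, since otherwise the error term exceeds $2T$. For a box $B$, let $n_B=|\{t\le T:(t,c_t)\in B\}|$.

Earlier stages update only on rounds they own, where they play their own outputs. The losses and context laws are fixed in advance. Consequently, **the entire sequence of contexts, owners and incumbents is independent of this patcher's internal randomness.** This is where obliviousness is used.

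Let $W_e$ be the credit earned in phase $e$. All quantities for a phase that never starts are zero. By Lemma 5(a), $W_e\le8T$. A phase with base rate $1/\Lambda$ has threshold $32JT$, so it lasts until the horizon. As $1/T\le\omega_0\le1/\Lambda$, there are at most $J$ phases and at most $J$ possible rates. In phase $e$,
$$\mathbb E\lambda_B\le J\omega_e,\qquad W_e\le\omega_eVT+1/\omega_e\le2\omega_eVT.\tag{5}$$

### D.1 Credit pays for the audits

The rates of phase $e$ are independent of the counts $n_B$ and the event that the phase starts, taken jointly. By Lemma 5(a) and (5), the left side of Lemma 6 is at most
$$\mathbb E\sum_{e\text{ started}}\big(2\Lambda J\omega_eT-W_e/4\big).$$
If phase $e+1$ starts, then $W_e/8\ge\omega_eVT/8=2\Lambda J\omega_{e+1}T$. Also $2\Lambda J\omega_0T\le\sqrt{VT}/8$. The left side of Lemma 6 is therefore at most
$$\frac18\sqrt{VT}-\frac18\sum_e\mathbb EW_e.\tag{6}$$

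### D.2 Little advantage escapes detection

Fix a phase $e$ and write $\omega=\omega_e$. For the analysis, let its auditors keep running until round $T$ on the same contexts, owners and incumbents. For $B\in\mathcal Q$, define:

- $X_B(t)$, the sum of $\ell_s(b_s)-\ell^*_s$ over owned rounds in $B$, from the start of the phase through round $t$;
- $W_B(t)$, the credit of $B$'s auditor through round $t$;
- $\mathcal E_B$, the event that $X_B(t)\le h/\lambda_B+W_B(t)$ for all $t$.

Lemma 5(b) gives $\Pr(\mathcal E_B^c)\le T^{-2}$.

Let $\tau$ be the last round of the phase. Let $\tau_B\ge\tau$ be the round at which it would end if the credit of $B$ were ignored. Including the empty sum in the maximum, set
$$\rho_B=\min\Big\{\frac h\omega,\ \max_{t\le\tau_B}X_B(t)\Big\}\in[0,n_B].$$
Neither $X_B$ nor $\tau_B$ depends on $B$'s auditor in this phase. So $\rho_B$ is independent of $\lambda_B$. Since $\lambda_B\ge\omega$, on $\mathcal E_B$ we have
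$$X_B(\tau)\le\rho_B+W_B(\tau).\tag{7}$$

Suppose $\rho_B\ge2h\Lambda$, and let $\lambda^*$ be the power of two in $[2h/\rho_B,4h/\rho_B)$. Then $\omega<\lambda^*\le1/\Lambda$. If $\lambda_B=\lambda^*$ and $\mathcal E_B$ holds, then
$$W_B(\tau_B)\ge\rho_B-h/\lambda^*>0.$$
Before $B$ earns its first credit, ignoring its credit changes nothing. That first credit therefore falls within the actual phase, and $W_B(\tau)\ge1/\lambda^*$.

By (2) and independence,
$$\mathbb EW_B(\tau)\ge\mathbb E\Big[\frac{\omega}{2(\lambda^*)^2}\mathbf 1\{\rho_B\ge2h\Lambda\}\Big]-\frac1{\omega T^2}\ge\frac\omega{32h^2}\,\mathbb E\big[\rho_B^2\mathbf 1\{\rho_B\ge2h\Lambda\}\big]-\frac1{\omega T^2}.$$
If instead $\rho_B<2h\Lambda$, then $\rho_B^2\le2h\Lambda n_B$. Sum over $B$, using (5), $1/\omega^2\le VT$ and $|\mathcal Q|\le T$:
$$\sum_{B\in\mathcal Q}\mathbb E\rho_B^2\le64h^2VT+32h^2VT+2h\Lambda T\le100h^2VT.$$

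Now apply (7) and Cauchy–Schwarz. The events $\mathcal E_B^c$ contribute at most $|\mathcal Q|\,T\cdot T^{-2}\le1$, so
$$\mathbb E\sum_{B\in\mathcal Q}X_B(\tau)\le\mathbb EW_e+10h\sqrt{V|\mathcal Q|T}+1.$$
Summing over the at most $J$ phases and substituting into (6) proves the lemma. ∎

## Appendix E. Lower Bounds: Proof of Theorem 7

Each construction is random. A fixed instance and policy are then obtained by averaging.

**Part (a).** Alon et al. (2017) show that for a fixed graph and $n=\Omega(\alpha^3)$, some random oblivious loss sequence of length $n$ forces expected regret $\Omega(\sqrt{\alpha n})$. For $\alpha=1$, use the usual two-expert bound.

Split time into $k$ nearly equal intervals. In interval $i$, present only context $i$, with an independent copy of this sequence, and set all other contexts' losses to zero. Each interval times $[M]$ is a $0$-flat box. The $k$ regrets add to $\Omega(k\sqrt{\alpha T/k})$.

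**Part (b).** Let $\Delta=\frac14\min\{\varepsilon,\sqrt{M/T}\}$. Draw independent uniform signs $s_1,\dots,s_T$ and $\sigma_1,\sigma_3,\dots,\sigma_{M-1}$, and set $\sigma_{2i}=-\sigma_{2i-1}$. Define
$$\nu_t(c)=\frac{1+\Delta s_t\sigma_c}M,\qquad\ell_{t,c}(1)=\frac{1-s_t}2,\qquad\ell_{t,c}(2)=\frac{1+s_t}2.$$
All other arms have loss $1$. The matrix has rank at most two. It is $\varepsilon$-flat because $\ln\frac{1+\Delta}{1-\Delta}\le3\Delta$.

Given $\sigma$, the pairs $(c_t,s_t)$ are i.i.d., with $c_t$ uniform and $\mathbb E[s_t\mid c_t]=\Delta\sigma_{c_t}$. So $\sigma_c$ determines the best arm in context $c$, and every other arm is worse by at least $\Delta$.

Flipping the signs of one pair of contexts changes the law of the full history by KL divergence at most
$$T\cdot\frac2M\cdot\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac38.$$
By Pinsker's inequality, the total variation distance is below $1/2$. The learner therefore misses the best arm with probability at least $1/4$ in each round. Its regret is at least $\Delta T/4$.

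**Part (c).** The adversary withdraws an advantage once the learner starts to detect it, as in Marinov and Zimmert (2021). Say arm $1$ does not reveal arm $2$. Let $\Delta=\min\{1/6,M/(1200R)\}$.

In the *reference instance*, contexts are i.i.d. uniform and arm $1$ has loss $1/2$. The losses $\ell_{t,c}(2)$ are independent $\mathrm{Ber}(1/2+\Delta)$, and all other losses are $1$. Every round that reveals arm $2$ costs at least $\Delta$ in expectation. The expected number of such rounds is therefore at most $R/\Delta$.

The adaptive adversary labels each context *good* independently with probability $1/4$. Let $Z_{t,c}$ be the posterior probability that $c$ is good, given the learner's actions and observations before round $t$. The adversary draws $c_t$ uniformly and takes $\nu_t$ to be the point mass there.

It generates losses as in the reference instance, with one exception. If $Z=Z_{t,c_t}\le1/2$, then $\ell_{t,c_t}(2)$ is Bernoulli with mean
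$$\frac12-\Delta\quad\text{if }c_t\text{ is good},\qquad\frac12+\Delta+\frac{2\Delta Z}{1-Z}\quad\text{otherwise}.$$
The posterior average of these means is $1/2+\Delta$. So the learner's observations have exactly the reference law, and its expected loss is at least $1/2$ per round.

For each $c$, the process $Z_{t,c}$ is a martingale started at $1/4$. It moves only when $c_t=c$, arm $2$ is revealed, and $Z_{t,c}\le1/2$. It is then multiplied by $\big(\frac{1/2-\Delta}{1/2+\Delta}\big)^{\pm1}$, so it moves by at most $3\Delta$. Hence
$$\frac1M\sum_c\mathbb E\big(Z_{t,c}-\tfrac14\big)^2\le\frac{9\Delta^2}M\cdot\frac R\Delta=\frac{9\Delta R}M.$$

Consider the policy that plays arm $2$ in good contexts and arm $1$ elsewhere. Since $Z\mathbf 1\{Z>1/2\}\le8(Z-1/4)^2$, its expected advantage over $1/2$ in round $t$ is
$$\frac\Delta M\sum_c\mathbb E\big[Z_{t,c}-2Z_{t,c}\mathbf 1\{Z_{t,c}>\tfrac12\}\big]\ge\Delta\Big(\frac14-\frac{144\Delta R}M\Big)\ge\frac\Delta8.$$
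For some fixed labeling, the regret is therefore at least $\Delta T/8$. ∎
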